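# On the hardness of approximate reasoning with two acyclic theories

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree of belief in a statement is the fraction of the models of a knowledge base that satisfy it. Roth proved that the models of a monotone formula with binary clauses are hard to count even approximately, although they can be counted exactly when the formula is acyclic. Later work placed the onset of hardness at six occurrences per variable, using formulae with about three clauses per variable.

We show that hardness begins at the first step beyond acyclicity. For some $c>0$, it is NP-hard to approximate within a factor $2^{cn}$ the number of models of a monotone 2CNF formula on $n$ variables whose graph has width (degeneracy) two and maximum degree six. Unless P = NP, neither the width nor the degree can be lowered. Each hard formula is the conjunction of two acyclic formulae with at most three occurrences per variable. Degree of belief is therefore hard to approximate within an exponential factor even when the knowledge base and the query are both of this form.

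We also show that, at degree six, an approximation scheme exists if every subformula has at most $13/8$ clauses per variable.

## 1. Introduction

A common response to the intractability of a reasoning task is to restrict how the variables of the knowledge base may interact. Two restrictions are especially natural. One limits the number of constraints in which a variable appears. The other requires the constraints to form a tree, or something close to a tree.

Roth [14] examined both for the task of counting models, which underlies the computation of degrees of belief. He proved that, for monotone formulae with binary clauses, approximation within $2^{n^{1-\varepsilon}}$ is NP-hard. He gave exact algorithms for acyclic formulae and for formulae with two occurrences per variable, and left open the approximability of the remaining bounded degree cases.

The first restriction is now understood. Five occurrences per variable admit an approximation scheme [20], while six make approximation hard [18], even within an exponential factor [19]. The graphs of these hard formulae are 6-regular or nearly so, and are thus far from acyclic.

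In this paper we consider the second restriction, and the two together. Acyclic formulae are those of *width* at most one in the sense of Freuder [9]. We prove that approximation is already hard at width two, with no increase in the degree. In graph terms, independent sets are hard to count approximately in 2-degenerate graphs of maximum degree six. Every subgraph of such a graph has average degree below four. Hence the scheme for maximum degree five does not extend to maximum average degree four, unless P = NP.

The usual way to lower the width of a graph is to subdivide its edges, and it meets an obstacle here. A path transmits a weaker dependence than an edge. Many parallel paths restore the dependence, but they push both end variables towards *true*, and monotone clauses attached to a variable can only push it further that way.

We instead construct graphs of width two whose independent sets fall into competing phases. Unlike the phases in [7,18,19], these are not exchanged by a symmetry. We prove that they coexist by an indirect argument, and give a reduction that needs no description of them.

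Section 2 gives the background, and Section 3 states the model-counting results. Section 4 applies them to reasoning and describes related work. The proofs of the counting results are in the appendix.

## 2. The computational complexity of approximate counting

A number $M'$ approximates $M$ *within a factor* $Q$ if $M/Q\le M'\le QM$. An *approximation scheme* is a deterministic algorithm that achieves the factor $1+\varepsilon$ in time polynomial in $1/\varepsilon$ and the input size. We use three known results.

**Proposition 2.1** (Weitz [20]). *There is an approximation scheme for the number of independent sets in graphs of maximum degree at most five.*

**Proposition 2.2** (Sinclair, Srivastava, Štefankovič and Yin [16]). *Let $\Delta>1$ satisfy $\Delta^\Delta>(\Delta-1)^{\Delta+1}$, and let $C_1,C_2$ be constants. Suppose that in every $n$-vertex graph of a family, each vertex starts at most $C_1\Delta^\ell$ self-avoiding walks of length at most $\ell$, for all $\ell\ge C_2\ln n$. Then there is an approximation scheme for the number of independent sets in this family.*

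**Proposition 2.3** ([1,2]). *There is a constant $\gamma\in(0,1)$ such that it is NP-hard to estimate the size of a maximum cut of a 3-regular graph with $m$ edges within an additive error $\gamma m$.*

## 3. Summary of model-counting results

We follow the notation of [14]. A 2MONCNF formula $\Sigma$ is a conjunction of clauses $x\vee y$ over a specified set of $n$ variables, and $\mathcal M(\Sigma)$ is its set of models. Its graph has a vertex for each variable and an edge for each clause. An assignment is a model exactly when its false variables form an independent set. We describe formulae through their graphs.

- The *degree* is the maximum degree of the graph. Formulae of degree at most $l$ form the class $l\mu$-2MONCNF.
- A formula is *acyclic* if its graph is a forest.
- The *width* is the least $w$ for which the vertices can be ordered so that each has at most $w$ later neighbours.
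- The *density* is the largest ratio of edges to vertices in a nonempty subgraph. A formula of width two has density below two.

Table 1 shows the resulting classification.

| Bound on the width | Degree bound $l\le5$ | Degree bound $l\ge6$ |
|---|---|---|
| $w=1$ | exact counting [14] | exact counting [14] |
| $w\ge2$ | approximation scheme [20] | NP-hard within $2^{cn}$ (Theorem 3.1) |

Table 1. Complexity of counting models of 2MONCNF formulae.

### 3.1. Statements of results

**Theorem 3.1** (Hardness of approximation). *For every integer $g\ge3$ there is $c>0$ such that it is NP-hard to approximate $|\mathcal M(\Sigma)|$ within a factor $2^{cn}$, for 2MONCNF formulae $\Sigma$ with all of the following properties:*

1. *$\Sigma$ has width at most two and degree at most six;*
2. *$\Sigma$ is given as $\Sigma_1\wedge\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are acyclic $3\mu$-2MONCNF formulae;*
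3. *the graph of $\Sigma$ has no cycle of length less than $g$.*

Since $1\le|\mathcal M(\Sigma)|\le2^n$, the factor is optimal apart from the value of $c$. The next result limits how much sparser the hard formulae of degree six could be.

**Theorem 3.2** (Positive result). *There is an approximation scheme for the number of models of $6\mu$-2MONCNF formulae of density at most $13/8$.*

## 4. Consequences for approximate reasoning

### 4.1. Degree of belief

The degree of belief in a query $\alpha$, given a knowledge base $\Sigma$ over the same $n$ variables, is
$$P_{\alpha|\Sigma}=|\mathcal M(\Sigma\wedge\alpha)|/|\mathcal M(\Sigma)|.$$
Roth suggests that restricting the queries may succeed where restricting the knowledge base fails. One might hope that it suffices to draw both from a language whose models are easy to count. This fails even for a very small monotone language.

**Theorem 4.1.** *For some $c>0$, it is NP-hard to approximate $P_{\alpha|\Sigma}$ within a factor $2^{cn}$ when $\Sigma$ and $\alpha$ are both acyclic $3\mu$-2MONCNF formulae. If either of them is further restricted to degree two, there is an approximation scheme.*

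**Proof.** The denominator can be computed exactly [14, Theorem 3.3], so Theorem 3.1 gives the first claim. In the second case $\Sigma\wedge\alpha$ has degree at most five, and Proposition 2.1 applies. □

For knowledge bases of width two, even a query consisting of one variable is hard.

**Theorem 4.2.** *For some $\delta>0$, estimating $P_{x|\Sigma}$ within an additive error $\delta$ is NP-hard under Turing reductions, where $x$ is a variable and $\Sigma$ is a $6\mu$-2MONCNF formula of width at most two.*

**Proof.** Set the variables to true one at a time. Each step deletes a vertex, so the formula stays in the class. The product of the $n$ successive degrees of belief is $1/|\mathcal M(\Sigma)|$, and each is at least $1/2$ by monotonicity. Estimates with error $\delta$ therefore give $|\mathcal M(\Sigma)|$ within a factor $(1-2\delta)^{-n}$. For small $\delta$ this is at most $2^{cn}$. □

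### 4.2. Constraint satisfaction problems

Dechter and Pearl [6] guide a search by discarding constraints until a tree remains, and then counting the solutions of the tree. Roth observed that this count cannot in general be a good estimate of the original one.

Theorem 3.1 shows that the difficulty persists when the discarded constraints form a forest as well, so that both parts can be counted exactly. Unless P = NP, no polynomial time method of combining information about the two parts achieves the factor $2^{cn}$.

### 4.3. Related results

The closest results are those of Sly [18] and Sly and Sun [19]. The use of random bipartite graphs as gadgets with two phases goes back to Dyer, Frieze and Jerrum [7], and we follow [18,19] in letting the phases encode a cut. Davies, Sandhu and Tan [4] prove first-order phase transitions for weighted independent sets on biregular trees. Guo and Zhang [11] study approximation on planar graphs, a different sparse class. We know of no published hardness of approximation result for the unweighted count at width two.

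Several of our tools are borrowed. The lower bound on the number of independent sets of the gadget is Ruozzi's theorem [15]. Simulating vertex weights by trees is a standard device; see [3,10]. The jump in Lemma A.4 is of a kind known in the theory of optimal growth [5,17]. Identity (5) is a discrete Hubbard–Stratonovich transformation [13]. Theorem 3.2 combines Proposition 2.2 with an orientation argument of the kind used by Hayes [12].

## 5. Discussion

Bounds on width and degree make monotone binary theories tractable only when one of the two bounds does so alone, unless P = NP. In particular, Roth's algorithm for acyclic theories then has no extension to width two, even as an approximation within $2^{o(n)}$.

The proof establishes that a suitable finite gadget exists, but gives no numerical value for $c$. At degree six, the density at which hardness begins lies between $13/8$ and $2$, and we do not determine it. We also leave open the case of an acyclic knowledge base of large degree with a query of degree one or two.

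## Appendix A. Proofs

Section A.1 introduces weights and shows how to remove them. Section A.2 constructs the gadgets. Theorems 3.1 and 3.2 are proved in Sections A.3 and A.4.

### A.1. Preliminaries

For a graph $G$ with positive vertex weights $\omega_v$, let
$$Z(G)=\sum_{W\text{ independent}}\ \prod_{v\in W}\omega_v .$$
Weights are 1 unless specified. A *random independent set* is drawn with probability proportional to its term in this sum, and its vertices are called *occupied*. With $0\ln0=0$, put
$$S(x)=-x\ln x-(1-x)\ln(1-x),$$
$$I(x,y)=(1-x-y)\ln(1-x-y)-(1-x)\ln(1-x)-(1-y)\ln(1-y).$$
Here $I(x,y)$ is the mutual information of the indicators of two disjoint events of probabilities $x$ and $y$. In particular, $I\ge0$.

The following facts are known.

**Lemma A.1.** *Let $G$ be a weighted bipartite graph.*

(i) (FKG inequality [8].) *The occupation indicators of two vertices on the same side have nonnegative covariance.*

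(ii) (Ruozzi [15, Corollary 4.2 and Section 4.2].) *If $x_v\in[0,1]$ for all $v$, and $x_u+x_v\le1$ for every edge $uv$, then*
$$\ln Z(G)\ge\sum_v\bigl(x_v\ln\omega_v+S(x_v)\bigr)-\sum_{uv\in E(G)}I(x_u,x_v).$$

Both cited theorems apply because complementing the indicators on one side makes every edge constraint log-supermodular.

For an unweighted rooted tree $T$, let $q(T)$ be the fraction of its independent sets that avoid the root. Joining the root to a vertex $v$ of a graph has the same effect on $Z$ as multiplying $\omega_v$ by $q(T)$ and then multiplying the total by $Z(T)$.

**Lemma A.2.** *Every number in $[3/10,9/10]$ can be approximated arbitrarily well by a product of at most two values $q(T)$. Every number in $[3/20,9/10]$ can be so approximated by a product of at most three. In the trees used, each vertex has at most four children.*

**Proof.** The trees with one and two vertices have $q=1/2$ and $q=2/3$. Consider the list
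$$1,\ \tfrac23,\ \tfrac12,\ \tfrac13,\ \tfrac14,\ \tfrac16 .$$
Products of at most one, two and three of the values $1/2$ and $2/3$ give all its terms down to $1/2$, $1/4$ and $1/6$, respectively. Let $Q=[3/5,9/10]$. Consecutive terms have ratio at most $3/2$. Hence the intervals $pQ$, for $p$ in these three initial segments, cover $[3/10,9/10]$, $[3/20,9/10]$ and $[1/10,9/10]$, respectively.

It therefore suffices to show that for every $q\in Q$ and $k\ge0$ some tree has $|\ln q(T)-\ln q|\le2^{-k}$. For $k=0$ take a single vertex.

For the inductive step, note that $1/q-1\in[1/9,2/3]$. Thus $q=1/(1+pq')$ with $p$ in the list and $q'\in Q$. Below a new root, place at most three small trees whose values have product $p$, and a tree $T'$ that approximates $q'$. The resulting tree has value $1/(1+p\,q(T'))$. The map $y\mapsto\ln(1+pe^y)$ has derivative at most $1/2$ for $y\le0$, so the error is at least halved. □

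### A.2. Two phases at width two

The gadget will consist of layers $V_0,V_1,\dots$, each half the size of the preceding one. A vertex has two neighbours in the next layer and four in the preceding layer, and the vertices of $V_0$ have weight $\lambda$. We first study the optimization problem that governs the occupied fractions $x_i$ of the layers.

Let $X$ be the set of infinite sequences $x=(x_0,x_1,\dots)$ with $x_i\ge0$ and $x_i+x_{i+1}\le1$. For $\lambda>0$ define
$$\Psi(x)=\sum_{i\ge0}2^{-i}\bigl(S(x_i)-2I(x_i,x_{i+1})\bigr),\qquad F(\lambda)=\max_{x\in X}\bigl(x_0\ln\lambda+\Psi(x)\bigr).$$
In the product topology $X$ is compact and $\Psi$ is continuous, so the maximum is attained.

Write $\lambda_0=\lambda$, $\lambda_i=1$ for $i\ge1$, and $x_{-1}=0$. With the other coordinates fixed, $x_i$ ranges over $[0,1-\max(x_{i-1},x_{i+1})]$. The derivative of the objective in $x_i$ is $2^{-i}$ times
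$$\ln\frac{\lambda_i(1-x_i)}{x_i}+2\ln\frac{1-x_i-x_{i+1}}{1-x_i}+4\ln\frac{1-x_i-x_{i-1}}{1-x_i}.$$
If the interval has positive length, this tends to $+\infty$ at its left end and to $-\infty$ at its right end. If it has length zero, then $x_i=0$. So a maximizer has $x_i<1$ for all $i$, and consequently all the intervals have positive length.

Every maximizer therefore satisfies $x_i>0$, $x_i+x_{i+1}<1$, and
$$\frac{x_i}{1-x_i}=\lambda_i\Bigl(1-\frac{x_{i+1}}{1-x_i}\Bigr)^2\Bigl(1-\frac{x_{i-1}}{1-x_i}\Bigr)^4\qquad(i\ge0).\tag{1}$$

**Lemma A.3.** *For every $\lambda>0$, no maximizer has $x_0=x_1$.*

**Proof.** Suppose that $x=(a,a,x_2,\dots)$ is a maximizer. Its shift $x'=(a,x_2,\dots)$ has the same first coordinate, so $\Psi(x')\le\Psi(x)$. Hence
$$\Psi(x)=S(a)-2I(a,a)+\tfrac12\Psi(x')\le S(a)-2I(a,a)+\tfrac12\Psi(x).$$
This says that $\Psi(x)\le\Psi(a,a,a,\dots)$. The constant sequence is thus a maximizer too, and $0<a<1/2$.

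Put $p=a/(1-a)$. For the constant sequence, equation (1) with $i=1$ reads $p=(1-p)^6$. Since $0.78^6>0.22$ and $0.75^6<0.25$, we have $0.22<p<0.25$. The function $1/p+5p$ decreases on this interval, so
$$1/p+5p<1/0.22+1.1<5.646<4\sqrt2 .\tag{2}$$

At the constant sequence, the nonzero second derivatives in the coordinates $i\ge1$ are
$$\frac{\partial^2\Psi}{\partial x_i^2}=-2^{-i}\Bigl(\frac1{a(1-a)}+\frac6{1-2a}-\frac6{1-a}\Bigr)=-\frac{2^{-i}(1/p+5p)}{1-2a},$$
$$\frac{\partial^2\Psi}{\partial x_i\,\partial x_{i+1}}=-\frac{2^{1-i}}{1-2a}.$$
Take the direction $z$ with $z_i=(-\sqrt2)^i$ for $1\le i\le k$, and $z_i=0$ otherwise. Small moves along $\pm z$ stay in $X$ and leave $x_0$ unchanged. The second derivative along $z$ is
$$\frac{4\sqrt2\,(k-1)-k\,(1/p+5p)}{1-2a}.$$
By (2), this is positive for large $k$, which is impossible at a maximum. □

**Lemma A.4.** *There is $\lambda^*\in[1/7,4/5]$ at which $F$ is not differentiable.*

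**Proof.** For a maximizer $x$, put
$$u=\frac{x_0}{1-x_0-x_1},\qquad d=\frac{x_1}{1-x_0-x_1},\qquad \theta=1-\frac{x_2}{1-x_1}.$$
Equation (1) for $i=0$ and $i=1$ gives
$$u=\frac{\lambda}{1+d},\qquad d=\frac{\theta^2}{(1+u)^3}.$$
For $i=2$ it gives $x_2/(1-x_2)\le1-x_1/(1-x_2)$, that is, $2x_2\le1-x_1$. Thus $1/2\le\theta\le1$. It follows that $d\le1$ and $\lambda/2\le u\le\lambda$.

If $\lambda=1/7$, then $d\ge\frac14(7/8)^3>1/7\ge u$, so $x_0<x_1$. If $\lambda=4/5$, then $u\ge2/5>(5/7)^3\ge d$, so $x_0>x_1$.

Consider the set of $\lambda\in[1/7,4/5]$ having a maximizer with $x_0\le x_1$, and the set having a maximizer with $x_0\ge x_1$. Both are nonempty, both are closed by compactness of $X$, and together they cover the interval. So they have a common point $\lambda^*$.

By Lemma A.3, at $\lambda^*$ there are maximizers $x$ and $y$ with $x_0<x_1$ and $y_0>y_1$. Equation (1) for $i=0$ determines the second coordinate of a maximizer from the first, so $x_0\ne y_0$. As a function of $\ln\lambda$, $F$ therefore has supporting lines of two different slopes, $x_0$ and $y_0$, at $\ln\lambda^*$. □

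We next realize $F$ by finite graphs.

**Lemma A.5.** *For all $g\ge3$ and $r\ge1$ there are $N$ and a simple graph $B_r$ with layers $V_0,\dots,V_r$, where $|V_i|=2^{-i}N$, such that:*

(i) *Edges join only consecutive layers. A vertex of $V_i$ has at most two neighbours in $V_{i+1}$ and at most four in $V_{i-1}$.*

(ii) *There is no cycle of length less than $g$.*

(iii) *For every $\lambda>0$, if the vertices of $V_0$ have weight $\lambda$, then $|N^{-1}\ln Z(B_r)-F(\lambda)|\le2^{-r}$.*

**Proof.** Let $N$ be a large multiple of $2^r$. Implicit constants below depend only on $r$ and $g$. For each $i<r$, give every vertex of $V_i$ two half-edges and every vertex of $V_{i+1}$ four. There are $M_i=2|V_i|$ half-edges on each side. Join them by a uniformly random bijection, independently for each $i$.

A set has *profile* $x$ if it contains $x_i|V_i|$ vertices of each $V_i$. We put $x_i=0$ for $i>r$. Only profiles in $X$ can belong to independent sets. The expected number of independent sets with profile $x\in X$ is
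$$\prod_{i\le r}\binom{|V_i|}{x_i|V_i|}\ \prod_{i<r}\frac{(M_i(1-x_i))!\,(M_i(1-x_{i+1}))!}{M_i!\,(M_i(1-x_i-x_{i+1}))!}.$$
By Stirling's formula this is $\exp(N\Psi(x)+O(\ln N))$, uniformly in $x$. There are at most $(N+1)^{r+1}$ profiles. By Markov's inequality, with probability at least $3/4$ no profile has more than $4(N+1)^{r+1}$ times its expected number of independent sets. In that event $\ln Z\le NF(\lambda)+O(\ln N)$ for all $\lambda$.

For $2\le\ell<g$ there are $O(N^\ell)$ possible cycles of length $\ell$, each present with probability $O(N^{-\ell})$. So with probability at least $3/4$ there are only $O(1)$ such cycles, double edges included.

Fix an outcome with both properties, and obtain $B_r$ by deleting an edge from each short cycle. Every edge has an endpoint of weight 1. Removing that endpoint maps the independent sets created by a deletion injectively to old ones of equal weight. Each deletion thus at most doubles $Z$, and the upper bound in (iii) holds for large $N$.

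For the lower bound, take a maximizer $x$ for $\lambda$ and apply Lemma A.1(ii) with the value $x_i$ on $V_i$. Since $I\ge0$ and $S\le\ln2$,
$$N^{-1}\ln Z(B_r)\ge F(\lambda)-\sum_{i>r}2^{-i}S(x_i)\ge F(\lambda)-2^{-r}.\qquad\square$$

### A.3. Approximate counting

We now prove Theorem 3.1. Fix $g$.

#### A.3.1. Construction

Obtain $H_r$ from $B_r$ by attaching a new leaf to each vertex of $V_0$. These leaves $t_1,\dots,t_N$ are the *terminals*. Give the vertices of $V_0$ weight $11\lambda^*/10$. Let $f_r(h)$ be the value of $N^{-1}\ln Z(H_r)$ when every terminal has weight $e^h/10$. Summing over the terminals and using Lemma A.5, we get, as $r\to\infty$,
$$f_r(h)\longrightarrow f(h):=\ln\Bigl(1+\frac{e^h}{10}\Bigr)+F\Bigl(\frac{11\lambda^*}{10+e^h}\Bigr).$$

Each $f_r$ is convex, and $f_r'$ is the expected fraction of occupied terminals. So $f$ is convex with slopes in $[0,1]$, and $f_r'(h)\to f'(h)$ wherever $f$ is differentiable. By Lemma A.4, the left and right derivatives $d^-$ and $d^+$ of $f$ at $0$ differ. Put
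$$\rho=(d^+-d^-)/2>0,\qquad \varepsilon=\gamma\rho^2/24,$$
where $\gamma$ comes from Proposition 2.3.

Terminals will be joined by *links*, which are paths with $2L$ inner vertices. Let $P_k$ be the number of independent sets of a path on $k$ vertices, a Fibonacci number. If the ends of a link have occupation indicators $\sigma$ and $\sigma'$, its inner vertices contribute the factor
$$P_{2L-\sigma-\sigma'}=P_{2L}\,\kappa^{-\sigma-\sigma'}e^{-J\sigma\sigma'},\tag{3}$$
where, by Cassini's identity,
$$\kappa=\frac{P_{2L}}{P_{2L-1}},\qquad e^J=\frac{P_{2L-1}^2}{P_{2L}P_{2L-2}}=1+\frac1{P_{2L}P_{2L-2}}.$$
Thus $J>0$. As $L\to\infty$ we have $J\to0$ and $\kappa^3/10\to0.423\ldots$. For $s\ge0$, define $\beta(s)\ge0$ by $\cosh\beta(s)=e^{s/2}$.

Choose constants in the following order.

1. Choose $\eta>0$ such that $f$ is differentiable at $\pm\eta$ and $|f'(\pm\eta)-d^\pm|<\varepsilon$.
2. Choose $L\ge g$ so large that $3(\beta(J)+J/2)\le\eta$ and $3\le\kappa^3\le\kappa^3e^{3J}\le9$.
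3. Choose $0<\zeta\le\min(\eta,\varepsilon J)$ such that $f$ is differentiable at $\pm\zeta$. By convexity, $|f'(\pm\zeta)-d^\pm|<\varepsilon$.
4. Choose $r$ such that $|f_r'(\pm\eta)-d^\pm|<\varepsilon$ and $|f_r'(\pm\zeta)-d^\pm|<\varepsilon$. Put $H=H_r$.

For $\mathbf h\in\mathbb R^N$, let $\nu_{\mathbf h}$ be the distribution of the terminal indicators $(\sigma_1,\dots,\sigma_N)$ when $t_j$ has weight $e^{h_j}/10$. Thus $\nu_{\mathbf h}(\sigma)$ is proportional to $\nu_0(\sigma)e^{\mathbf h\cdot\sigma}$. The terminals lie on one side of the bipartite graph $H$. By Lemma A.1(i), the mean of each $\sigma_j$ is nondecreasing in every coordinate of $\mathbf h$.

When all coordinates equal $h$, write $\nu_h$ for the distribution and $\tau_j(h)$ for the mean of $\sigma_j$. Define
$$a_j=\frac{\tau_j(\eta)+\tau_j(-\eta)}2,\qquad \rho_j=\frac{\tau_j(\eta)-\tau_j(-\eta)}2,\qquad R=\sum_j\rho_j^2 .$$
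By the choice of $r$, the average of the $\rho_j$ is at least $\rho-\varepsilon\ge\rho/2$. The Cauchy–Schwarz inequality gives the first bound below, and the monotonicity of the $\tau_j$ gives the second:
$$R\ge N\rho^2/4,\qquad \sum_j|\tau_j(\pm\eta)-\tau_j(\pm\zeta)|\le2\varepsilon N.\tag{4}$$

All these objects are fixed independently of the input. Now let $K$ be a 3-regular graph with $m$ edges. Build a weighted graph $G^*$ as follows.

- For each vertex $u$ of $K$, take a copy $H^u$ of $H$.
- For each edge $uv$ of $K$ and each $j$, join $t_j^u$ to $t_j^v$ by a link.
- Give $t_j^u$ the weight $\kappa^3e^{3Ja_j}/10$.

The terminal weights lie in $[3/10,9/10]$. The weight on $V_0$ lies in $[11/70,22/25]\subset[3/20,9/10]$. By Lemma A.2, we can simulate each weight within a factor $e^{\varepsilon J}$ by attaching at most two trees to each terminal and at most three to each vertex of $V_0$. Use the same trees in every copy, and call the resulting unweighted graph $G$.

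The reduction outputs the formula $\Sigma$ whose graph is $G$. It runs in polynomial time, and $\Sigma$ has $n\le Cm$ variables for a constant $C$.

#### A.3.2. Structure of the formula

**Lemma A.6.** *$\Sigma$ has the three properties in Theorem 3.1.*

**Proof.** A vertex of $V_0$ is adjacent to one terminal, at most two vertices of $V_1$, and at most three trees. A terminal is adjacent to one vertex of $V_0$, three links, and at most two trees. All other vertices also have degree at most six.

A cycle either lies in one copy of $B_r$ or contains a whole link. In both cases its length is at least $g$.

Order the vertices as follows: the attached trees, with children before parents; the inner vertices of each link, from one end to the other; the terminals; and the layers $V_0,V_1,\dots,V_r$. Every vertex has at most two later neighbours, so the width is at most two.

It remains to split the edges. Direct each edge towards its later endpoint. At every vertex with two outgoing edges, pair those two edges. At every vertex of degree at least three, pair the remaining edges arbitrarily, leaving at most one unpaired.

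An edge belongs to at most one pair at each end, so the pairs arrange the edges into open and closed trails. The second inner vertex of a link has degree two and only one outgoing edge, so its edges are not paired there. A closed trail therefore uses no link. It lies in a bipartite graph and has even length. Hence we can colour the edges with two colours, in polynomial time, so that paired edges differ in colour.

Each vertex then meets at most three edges of each colour. No cycle has only one colour, because the two edges at its earliest vertex are both outgoing and hence paired. The colour classes are $\Sigma_1$ and $\Sigma_2$. □

#### A.3.3. Correctness

Let $\operatorname{mc}(K)$ be the size of a maximum cut, and put
$$b=2\operatorname{mc}(K)-m=\max_{y\in[-1,1]^{V(K)}}\Bigl(-\sum_{uv\in E(K)}y_uy_v\Bigr).$$
The second equality holds because the sum is affine in each variable, so the maximum is attained at a vector of signs.

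For terminal indicators $\sigma=(\sigma^u_j)$, define
$$U(\sigma)=-\sum_{uv\in E(K)}\sum_j(\sigma_j^u-a_j)(\sigma_j^v-a_j),\qquad Y(s)=\mathbb E\,e^{sU(\sigma)},$$
where the vectors $\sigma^u$ are drawn independently from $\nu_0$. By (3), and because every terminal meets exactly three links, the terminal weights give
$$Z(G^*)=A_0^m\,Y(J),\qquad A_0=e^{2Nf_r(0)/3}\prod_j\bigl(P_{2L}\,e^{Ja_j^2}\bigr).$$

**Lemma A.7.** $JRb-3\varepsilon JNm\le\ln Y(J)\le JRb$.

**Proof.** *Upper bound.* For $0\le s\le J$, let $\pi_s$ be the distribution proportional to $e^{sU(\sigma)}\prod_u\nu_0(\sigma^u)$. The derivative of $\ln Y(s)$ is the mean of $U$ under $\pi_s$. Since $Y(0)=1$, it suffices to bound this mean by $Rb$.

For $\sigma,\sigma'\in\{0,1\}$ we have $\cosh(\beta(s)(\sigma-\sigma'))=e^{(s/2)(\sigma+\sigma'-2\sigma\sigma')}$. Therefore
$$e^{-s(\sigma-a)(\sigma'-a)}=\frac{e^{-sa^2}}2\sum_{\xi=\pm1}\exp\Bigl(s\bigl(a-\tfrac12\bigr)(\sigma+\sigma')+\xi\beta(s)(\sigma-\sigma')\Bigr).\tag{5}$$
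Apply (5) to every link, with a separate sign $\xi$ for each. This expresses $\pi_s$ as a mixture, over the choices of signs, of product distributions $\prod_u\nu_{\mathbf h^u}$. A terminal meets three links and $0\le a_j\le1$, so
$$|h^u_j|\le3\bigl(\beta(s)+s/2\bigr)\le\eta .$$

Fix one component of the mixture. By monotonicity, the mean of $\sigma_j^u$ lies between $\tau_j(-\eta)$ and $\tau_j(\eta)$. So it equals $a_j+\rho_jy_j^u$ for some $y_j^u\in[-1,1]$. Different copies are independent in this component, and the mean of $U$ is
$$\sum_j\rho_j^2\Bigl(-\sum_{uv\in E(K)}y_j^uy_j^v\Bigr)\le Rb.$$
Averaging over the components proves the upper bound.

*Lower bound.* Let $y\in\{-1,1\}^{V(K)}$ describe a maximum cut, and let $\pi=\prod_u\nu_{y_u\zeta}$. We have $\nu_0\ge e^{-\zeta N}\nu_{\pm\zeta}$ pointwise, and $|V(K)|\le m$. By Jensen's inequality,
$$\ln Y(J)\ge-\zeta Nm+J\,\mathbb E_\pi U,$$
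where
$$\mathbb E_\pi U=-\sum_{uv\in E(K)}\sum_j\bigl(\tau_j(y_u\zeta)-a_j\bigr)\bigl(\tau_j(y_v\zeta)-a_j\bigr).$$
With $\eta$ in place of $\zeta$, the last expression would equal $Rb$. In either version every factor has absolute value at most $1/2$. By (4), the replacement changes the contribution of each edge by at most $2\varepsilon N$. Thus $\mathbb E_\pi U\ge Rb-2\varepsilon Nm$, and $\zeta\le\varepsilon J$ gives the bound. □

**Proof of Theorem 3.1.** Passing from $G^*$ to $G$ multiplies $Z$ by a fixed constant for each copy of $H$. It also perturbs at most $2Nm$ weights, each by a factor of at most $e^{\varepsilon J}$. By Lemma A.7, there is a constant $A>0$ such that
$$\bigl|\ln|\mathcal M(\Sigma)|-m\ln A-JR\,(2\operatorname{mc}(K)-m)\bigr|\le5\varepsilon JNm .$$
Put $c=\varepsilon JN/C$. An approximation of $|\mathcal M(\Sigma)|$ within a factor $2^{cn}$ adds at most $\varepsilon JNm$ to this error. By (4), it determines $\operatorname{mc}(K)$ with additive error at most
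$$\frac{6\varepsilon JNm}{2JR}\le\frac{12\varepsilon m}{\rho^2}=\frac{\gamma m}2 .$$
Using fixed, sufficiently accurate rational approximations of the constants $\ln A$ and $JR$ keeps the error below $\gamma m$. Proposition 2.3 and Lemma A.6 complete the proof. □

### A.4. Positive results

**Proof of Theorem 3.2.** Let $G$ be the graph of the formula. Make eight copies of every edge. By the density bound and Hall's theorem, each copy can be assigned to one of its endpoints so that no vertex receives more than thirteen. Hence there are numbers $o_{uv}\ge0$ with $o_{uv}+o_{vu}=1$ on every edge and
$$o_u:=\sum_vo_{uv}\le13/8 .$$

Let $A$ be the adjacency matrix, $D$ the diagonal matrix of the degrees $d_u$, and
$$M(t)=\mathrm{Id}-tA+t^2(D-\mathrm{Id}).$$
For a real vector $z$ and an edge $uv$,
$$2z_uz_v\le o_{uv}\bigl(\tfrac53z_u^2+\tfrac35z_v^2\bigr)+o_{vu}\bigl(\tfrac53z_v^2+\tfrac35z_u^2\bigr).$$
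Put $t_0=8/33$. For $0\le t\le t_0$, summing over the edges gives
$$z^{\mathsf T}M(t)z\ \ge\ \sum_u\Bigl(1-t^2-d_ut\bigl(\tfrac35-t\bigr)-\tfrac{16}{15}o_ut\Bigr)z_u^2\ \ge\ \bigl(1-\tfrac{16}3t+5t^2\bigr)\|z\|^2\ \ge\ \frac{\|z\|^2}{1089}.$$

Let $A_\ell$ count the walks of length $\ell$ that never immediately reverse an edge. Then $A_0=\mathrm{Id}$, $A_1=A$, $A_2=A^2-D$, and $A_{\ell+1}=AA_\ell-(D-\mathrm{Id})A_{\ell-1}$ for $\ell\ge2$. As power series, therefore,
$$\sum_{\ell\ge0}A_\ell t^\ell=(1-t^2)M(t)^{-1}.$$
Each entry is a rational function with nonnegative Taylor coefficients and no pole in $[0,t_0]$. By Pringsheim's theorem, a series with nonnegative coefficients and finite radius of convergence is singular at that positive real point. So these series converge at $t_0$.

The sum at $t_0$ has operator norm at most $1089$, and hence row sums at most $1089\sqrt n$. Each vertex thus starts at most $1089\sqrt n\,(33/8)^\ell$ self-avoiding walks of length at most $\ell$. This is at most $1089\cdot4.13^\ell$ once $\ell$ exceeds a fixed multiple of $\ln n$. Finally,
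$$4.13\ln4.13>5.857>5.854>5.13\ln3.13,$$
so Proposition 2.2 applies with $\Delta=4.13$. □

## References

[1] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, *Theoret. Comput. Sci.* **237** (2000) 123–134.

[2] P. Berman and M. Karpinski, On some tighter inapproximability results, in: *Proceedings ICALP* (1999).

[3] I. Bezáková, A. Galanis, L.A. Goldberg and D. Štefankovič, Inapproximability of the independent set polynomial in the complex plane, in: *Proceedings STOC* (2018).

[4] E. Davies, J.S. Sandhu and B. Tan, First-order phase transitions in the hard-core model, arXiv:2608.00449 (2026).

[5] W.D. Dechert and K. Nishimura, A complete characterization of optimal growth paths in an aggregated model with a non-concave production function, *J. Econom. Theory* **31** (1983) 332–354.

[6] R. Dechter and J. Pearl, Network-based heuristics for constraint-satisfaction problems, *Artif. Intell.* **34** (1988) 1–38.

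[7] M. Dyer, A. Frieze and M. Jerrum, On counting independent sets in sparse graphs, *SIAM J. Comput.* **31** (2002) 1527–1541.

[8] C.M. Fortuin, P.W. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, *Comm. Math. Phys.* **22** (1971) 89–103.

[9] E.C. Freuder, A sufficient condition for backtrack-free search, *J. ACM* **29** (1982) 24–32.

[10] A. Galanis, D. Štefankovič and E. Vigoda, The complexity of approximating averages on bounded-degree graphs, arXiv:2004.09238 (2020).

[11] H. Guo and X. Zhang, Approximating spin systems on planar graphs, arXiv:2608.06172 (2026).

[12] T.P. Hayes, A simple condition implying rapid mixing of single-site dynamics on spin systems, in: *Proceedings FOCS* (2006).

[13] J.E. Hirsch, Discrete Hubbard–Stratonovich transformation for fermion lattice models, *Phys. Rev. B* **28** (1983) 4059–4061.

[14] D. Roth, On the hardness of approximate reasoning, *Artif. Intell.* **82** (1996) 273–302.

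[15] N. Ruozzi, The Bethe partition function of log-supermodular graphical models, in: *Proceedings NIPS* (2012); arXiv:1202.6035.

[16] A. Sinclair, P. Srivastava, D. Štefankovič and Y. Yin, Spatial mixing and the connective constant: optimal bounds, *Probab. Theory Related Fields* **168** (2017); arXiv:1410.2595.

[17] A.K. Skiba, Optimal growth with a convex-concave production function, *Econometrica* **46** (1978) 527–539.

[18] A. Sly, Computational transition at the uniqueness threshold, in: *Proceedings FOCS* (2010).

[19] A. Sly and N. Sun, The computational hardness of counting in two-spin models on $d$-regular graphs, in: *Proceedings FOCS* (2012); arXiv:1203.2602.

[20] D. Weitz, Counting independent sets up to the tree threshold, in: *Proceedings STOC* (2006) 140–149.
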